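\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Optimal stopping for L\'evy processes and discounted puts:\\
perfect foresight is worth at most a factor 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the value of an optimal stopping problem with the expected gain of a
prophet who knows the whole trajectory. The gain is $D(t)(K-ve^{X_t})^+$ or
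$D(t)(X_t-K)^+$, where $X$ is a real L\'evy process or random walk and $D$ is a
deterministic, nonnegative, nonincreasing discount function. Without any other
condition on $X$ or $D$, the prophet obtains at most three times the optimal
stopping value. The constant $3$ is the best possible over this class. In
particular $\E\sup_n S_n^+/a_n\leq 3\sup_\tau\E(S_\tau^+/a_\tau)$ for every
random walk $S$ and every positive nondecreasing sequence $(a_n)$. The proof
deletes one ladder step of the trajectory at a time. It gives the same sharp
constant for the product of a nonnegative submodular function and a nonnegative
nonincreasing function of an i.i.d.\ sample.
\end{abstract}

\noindent Keywords: L\'evy processes, optimal stopping, prophet inequality,
general discounting, Snell envelope.

\section{Introduction}

Let $V=ve^X$, where $v>0$ and $X$ is a L\'evy process. The subject of this paper
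is the relation between the two quantities
\begin{equation}\label{intro}
s=\sup_\tau\E\left[D(\tau)(K-V_\tau)^+\1_{\tau<\infty}\right]
\quad\hbox{and}\quad
p=\E\left[\sup_{t\geq0}D(t)(K-V_t)^+\right].
\end{equation}
Here $K>0$, $D$ is a deterministic, nonnegative, nonincreasing function, and
$\tau$ runs over the stopping times. For $D(t)=e^{-rt}$, the first quantity is
the one to which Dorobantu \cite{Dor} reduces the liquidation problem of a firm
with affine cash flows. Under her assumptions the smallest optimal time is the
hitting time of a constant threshold, which she computes from first passage
Laplace transforms. Mordecki \cite{Mor} solves the perpetual put for general
L\'evy processes, and Lin and Yao \cite{LY} show that one-sided solutions
persist for increasing, right-continuous, log-concave gains. These solutions
need an exponential discount and an infinite horizon. With a maturity, a term
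structure of interest rates or a hyperbolic discount, there is in general no
formula for $s$. The second quantity, $p$, involves no optimization over
stopping rules. It is the gain of a \emph{prophet}, and $p/s$ measures what is
lost by not knowing the future.

We prove that
\begin{equation}\label{main}
s\leq p\leq 3s
\end{equation}
for every L\'evy process, every such $D$ and all $v,K>0$
(Theorem \ref{thlevy}), and that no smaller constant works for this whole class
(Proposition \ref{sharp}). The theorem also covers random walks, and a class of
gains which contains $D(t)g(x+X_t)$ whenever $g$ is zero on $]-\infty,0]$ and
concave nondecreasing on $[0,\infty[$. It is deduced from an inequality for
functions of an i.i.d.\ sequence (Theorem \ref{thiid}), which is the core of
the paper.

Bounds of the type (\ref{main}) are called prophet inequalities. For independent
nonnegative rewards the constant is $2$ (Krengel, Sucheston and Garling
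\cite{KS}). For dependent rewards there is no finite constant in general; see
Hill and Kertz \cite{HK} and Wittmann \cite{Wit} for classes where one exists.
The results closest to ours concern a random walk $S$. Darling, Liggett and
Taylor \cite{DLT} solved the undiscounted infinite horizon problem for $S_n^+$
when the mean is negative; in that setting the constant is $e$. For centred
steps, Klass \cite{Kl2} proved $\E\max_{k\leq n}S_k^+\leq(2-1/n)\E S_n^+$, and
Choi and Klass \cite{CK} obtained the constant $2$ for convex gains. Hill
\cite{Hill} found the constant $2$ for averages of independent nonnegative
variables. Kleer, van Leeuwaarden and Noordenbos \cite{KLN} study random walks
which are known only through samples. For the problem $S_n/n$ of Chow and
Robbins \cite{CR}, and more generally for $S_n/a_n$, McCabe and Shepp \cite{MS},
Davis \cite{Dav} and Klass \cite{Kl1} studied when the expected supremum and the
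optimal stopping value are finite. To our knowledge, no constant valid for all
step distributions and all nondecreasing sequences $(a_n)$ has been given
before. Corollary \ref{sums} provides the best one.

The number $3$ arises as follows. Normalize $s=1$ and let $Y^*$ be the maximal
gain. The maximal inequality gives $\E\min(Y^*,e)\leq2$, so the difficulty is
the excess $F=(Y^*-e)^+$. If one ladder step of a random walk is deleted, the
law of the walk does not change, and the losses caused by the individual
deletions add up to at most the current gain. Hence, until the gain reaches
$e$, the martingale $\E(F\mid\F_n)$ rises by at most $1$ on average. On the
other hand, it has to rise in order to compensate for the risk that the gain
never reaches $e$. When the upward steps are infinitesimal, these two facts give
$\E F\leq1$. Most of the work goes into keeping the total equal to $3$ when the
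upward jumps are arbitrary.

Three earlier ideas enter the argument. The deletion condition is a sequential
form of the self-bounding property of Boucheron, Lugosi and Massart \cite{BLM},
which Vondr\'ak \cite{Von} related to submodularity. The infinitesimal case is
close to the theorem of Birnbaum, Esary and Marshall \cite{BEM} on the average
failure rate of coherent systems. The summation by parts in Lemma \ref{lower} is
of the kind used in pathwise proofs of Doob's inequalities \cite{ABPST}.

Section \ref{sec2} sets out the problem. Section \ref{sec3} contains the proofs
of the inequalities and their financial meaning. In Section \ref{sec4}, Brownian
motion and the Poisson process show that the constant is sharp and that the
hypotheses on time and on growth cannot be dropped. Section \ref{sec5} deals
with submodular functions. Standard tools and two elementary inequalities are
collected in Section \ref{sec6}.

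\section{Optimal stopping problem}\label{sec2}

Let $X$ be a real L\'evy process with $X_0=0$, equipped with its completed
natural filtration. Its characteristic triplet is arbitrary and no moment is
required. We also allow $X$ to be a random walk, that is, the sequence of partial
sums of i.i.d.\ real variables. In that case time runs over $\{0,1,2,\dots\}$.

The gain is described by a function $G:[0,\infty[\,\times\R\to[0,\infty[$.

\begin{assumption}\label{hG}
\begin{enumerate}
\item[(i)] $G(t,z)=0$ for $z\leq0$, and $z\mapsto G(t,z)$ is nondecreasing.
\item[(ii)] $z\mapsto G(t,z)/z$ is nonincreasing on $]0,\infty[$.
\item[(iii)] $t\mapsto G(t,z)$ is nonincreasing.
\end{enumerate}
\end{assumption}

By (i) and (ii), $G(t,\cdot)$ is continuous on $]0,\infty[$. Together with (iii)
this makes $G$ a Borel function. A finite horizon $T$ is obtained by multiplying
$G$ by $\1_{t\leq T}$, which preserves the assumption.

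\begin{definition}
For $x\in\R$, let $Y_t=G(t,x+X_t)$. The optimal stopping value and the prophet
value are the elements of $[0,\infty]$ given by
$$s(x)=\sup_\tau\E\left[Y_\tau\1_{\tau<\infty}\right],\qquad
p(x)=\E\left[\sup_{t\geq0}Y_t\right].$$
\end{definition}

\begin{remark}\label{remput}
Let $D\geq0$ be nonincreasing. Assumption \ref{hG} holds for $G(t,z)=D(t)g(z)$
if $g$ is zero on $]-\infty,0]$ and concave nondecreasing on $[0,\infty[$. The
choice $g(z)=z^+$, $x=-K$ gives $D(t)(X_t-K)^+$. The choice
$g(z)=K(1-e^{-z})^+$, $x=\ln(K/v)$, applied to the process $-X$, gives the gain
in (\ref{intro}).
\end{remark}

The next lemma brings L\'evy processes back to random walks, although $G$ may be
discontinuous in time.

\begin{lemma}\label{dyadic}
Let $X$ be a L\'evy process. Under Assumption \ref{hG}, the supremum of $Y$ is
almost surely equal to its supremum over the dyadic times.
\end{lemma}

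\begin{proof}
Let $\mathcal T$ be the countable set of times $t>0$ at which $G(\cdot,q)$ is
discontinuous for some rational $q>0$. Almost surely $X$ is continuous at every
point of $\mathcal T$. Fix such a trajectory, a time $t>0$ with $Y_t>0$, and a
rational $q\in\,]0,x+X_t[$.

If $t\in\mathcal T$, then $Y_u\geq G(u,q)\geq G(t,q)$ for all $u<t$ close enough
to $t$. If $t\notin\mathcal T$, then $Y_u\geq G(u,q)$ for all $u>t$ close enough
to $t$, and $G(u,q)\to G(t,q)$ as $u\downarrow t$. In both cases the dyadic
supremum is at least $G(t,q)$. It remains to let $q$ increase to $x+X_t$.
\end{proof}

\section{Prophet inequality}\label{sec3}

We first work in an abstract setting, where the inequality will follow from four
lemmas. Let $\omega_1,\omega_2,\dots$ be i.i.d.\ variables with values in a
measurable space, and let $\F_k=\sigma(\omega_1,\dots,\omega_k)$. Consider gains
$$Y_k=\varphi_k(\omega_1,\dots,\omega_k),\qquad k\geq0,$$
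where the $\varphi_k$ are measurable with values in $[0,\infty[$ and $Y_0$ is a
constant.

\begin{assumption}\label{hdel}
There are $\F_k$-measurable variables $\delta_{n,k}\geq0$, $1\leq n\leq k$, such
that
\begin{enumerate}
\item[(a)]
$\varphi_{k-1}(\omega_1,\dots,\omega_{n-1},\omega_{n+1},\dots,\omega_k)\geq
Y_k-\delta_{n,k}$,
\item[(b)] $\delta_{n,k+1}\leq\delta_{n,k}$,
\item[(c)] $\delta_{1,k}+\dots+\delta_{k,k}\leq Y_k$.
\end{enumerate}
\end{assumption}

Thus $\delta_{n,k}$ bounds the loss at time $k$ caused by deleting the $n$-th
observation.

Until Theorem \ref{thiid}, we suppose that Assumption \ref{hdel} holds, that
$\varphi_k=0$ for $k>N$, and that the optimal stopping value is equal to $1$.
Each $Y_k$ is then integrable, and so is $Y^*=\max_kY_k$. Let
$(J_n)_{0\leq n\leq N}$ be the Snell envelope of $Y$ (Section \ref{tools}), so
that $J_0=1$.

\begin{notation}
We set
$$F=(Y^*-e)^+,\qquad Z_n=\E(F\mid\F_n),\qquad
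\bar Z_n=\max_{k\leq n}Z_k,\qquad \bar J_n=\max_{k\leq n}J_k,$$
$$\sigma=\min\{n\leq N:J_n\geq e\},\qquad
\tau=\min\{n\leq N:Y_n\geq e\},$$
$$U_n=\min(\bar J_n,e),\qquad \ell_n=\ln(U_n/U_{n-1}),$$
with $\min\emptyset=\infty$. All sums over $n$ are restricted to
$1\leq n\leq N$.
\end{notation}

Since $Y\leq J$ and $J_0=1$, we have $1\leq\sigma\leq\tau$. On $\{\tau=\infty\}$
we have $Z_N=F=0$. The $\ell_n$ are nonnegative and vanish for $n>\sigma$. Their
sum is at most $1$, and it is equal to $1$ on $\{\sigma<\infty\}$.

\begin{lemma}\label{split}
We have $\E\sum_nJ_n\ell_n\leq1$ and $\E Y^*\leq2+Z_0$. Moreover,
\begin{equation}\label{eqsplit}
\E Y^*\leq1+\E\sum_n\left[U_n(1-e^{-\ell_n})+\bar Z_n\ell_n\right].
\end{equation}
\end{lemma}

\begin{proof}
For $0\leq u<1$ let $\sigma_u=\min\{n\leq N:\ln U_n>u\}$. Then
$$\sum_nJ_n\ell_n=\int_0^1J_{\sigma_u}\1_{\sigma_u<\infty}\,du,$$
and the first claim follows from optional sampling.

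Next, $Y^*\leq U_N+F$ and $U_N=1+\sum_nU_n(1-e^{-\ell_n})$. If $\ell_n>0$, then
$J_n=\bar J_n\geq U_n$. Hence $\E U_N\leq1+\E\sum_nJ_n\ell_n\leq2$, which gives
the second claim.

Finally, $F>0$ implies $\sum_n\ell_n=1$. Therefore
$$\E F=\E\sum_nF\ell_n=\E\sum_nZ_n\ell_n\leq\E\sum_n\bar Z_n\ell_n,$$
and (\ref{eqsplit}) follows.
\end{proof}

The i.i.d.\ property is used only in the following lemma.

\begin{lemma}\label{deletion}
For $1\leq n\leq N$, on the event $\{n\leq\tau\}$,
$$\bar Z_n-\bar Z_{n-1}\leq
\E\left[\min(F,\delta_{n,\tau})\1_{n\leq\tau<\infty}\mid\F_n\right].$$
\end{lemma}

\begin{proof}
Let $F^{(n)}$ be the variable $F$ computed from the sequence
$(\omega_1,\dots,\omega_{n-1},\omega_{n+1},\dots)$. This sequence is independent
of $\omega_n$, has the same law as the original one, and has the same first
$n-1$ terms. Hence $\E(F^{(n)}\mid\F_n)=Z_{n-1}$, and
$$Z_n-Z_{n-1}=\E(F-F^{(n)}\mid\F_n).$$
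On $\{\tau=\infty\}$ we have $F-F^{(n)}\leq0$. On $\{n\leq\tau<\infty\}$ the
maximum $Y^*$ is reached at some time $k\geq\tau$. By (a) and (b), the shortened
sequence has at time $k-1$ a gain of at least
$Y^*-\delta_{n,k}\geq Y^*-\delta_{n,\tau}$. Thus
$F^{(n)}\geq(F-\delta_{n,\tau})^+$, that is,
$F-F^{(n)}\leq\min(F,\delta_{n,\tau})$. We conclude because
$\{n\leq\tau\}\in\F_{n-1}$ and $\bar Z_n-\bar Z_{n-1}\leq(Z_n-Z_{n-1})^+$.
\end{proof}

By Lemma \ref{split}, only the case $Z_0\geq1$ needs further study. In that case
we introduce weights which detect the simultaneous jumps of $U$ and $\bar Z$.

\begin{definition}
When $Z_0\geq1$, let
$$\theta_n=\min\left(\ell_n,\ \ln\frac{\bar Z_n}{\bar Z_{n-1}}\right),
\qquad\Theta=\sum_n\theta_n.$$
\end{definition}

The sequence $(\theta_n)$ is adapted and nonnegative, and it vanishes after
$\sigma$. So $\Theta$ is $\F_\sigma$-measurable, and $0\leq\Theta\leq1$. The next
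two lemmas bound the growth of $\bar Z$ from above and from below. The same
overshoot term appears in both:
$$R=\E\left[\Theta\,(J_\tau-e)\1_{\tau<\infty}\right]\in[0,1].$$

\begin{lemma}\label{upper}
If $Z_0\geq1$, then
$$\E\sum_{n\leq\tau}(1+\theta_n)(\bar Z_n-\bar Z_{n-1})\leq
1+R+\frac12\,\E\sum_nJ_n\theta_n^2.$$
\end{lemma}

\begin{proof}
By Lemma \ref{deletion}, the left-hand side is at most
\begin{equation}\label{up1}
\E\left[\1_{\tau<\infty}\sum_{n\leq\tau}(1+\theta_n)
\min(F,\delta_{n,\tau})\right].
\end{equation}
On $\{\tau<\infty\}$ we have $J_\tau\geq e$ and $Y^*=\max_{k\geq\tau}Y_k$. The
maximal inequality (\ref{maximal}) gives, on this event,
$$\pr(F>w\mid\F_\tau)\leq\min\left(1,\frac{J_\tau}{e+w}\right),\qquad w\geq0.$$
On $\{n\leq\tau<\infty\}$ the variables $\theta_n$ and $\delta_{n,\tau}$ are
$\F_\tau$-measurable. We integrate the last inequality over
$w\in[0,\delta_{n,\tau}]$ and apply Lemma \ref{elem1}:
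$$(1+\theta_n)\,\E\left[\min(F,\delta_{n,\tau})\mid\F_\tau\right]\leq
\delta_{n,\tau}+\theta_n(J_\tau-e)+\frac12J_\tau\theta_n^2.$$
By (c), $\sum_{n\leq\tau}\delta_{n,\tau}\leq Y_\tau$. Hence (\ref{up1}) is at
most
$$\E\left[Y_\tau\1_{\tau<\infty}\right]+R+
\frac12\sum_n\E\left[\theta_n^2J_\tau\1_{n\leq\tau<\infty}\right].$$
The first term is at most $1$. In the last one, optional sampling allows us to
replace $J_\tau\1_{n\leq\tau<\infty}$ by $J_n$.
\end{proof}

\begin{lemma}\label{lower}
If $Z_0\geq1$, then
$$\E\sum_{n\leq\tau}(\bar Z_n-\bar Z_{n-1})\geq
R+\E\sum_n\bar Z_{n-1}(e^{\ell_n}-1).$$
\end{lemma}

\begin{proof}
Since $Z$ is a martingale, the left-hand side is equal to
$\E[\bar Z_{\tau\wedge N}-Z_{\tau\wedge N}]$. As $Z_N=0$ on $\{\tau=\infty\}$,
it is at least
\begin{equation}\label{low1}
\E\left[\bar Z_N\1_{\sigma=\infty}\right]+
\E\left[\bar Z_\sigma\1_{\sigma<\infty,\ \tau=\infty}\right].
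\end{equation}

We begin with the first term. Let $\rho_n=1-J_n/\bar J_n\in[0,1]$. Since
$\bar J_n-J_n=0$ whenever $\bar J_n\neq\bar J_{n-1}$, we can write
$\rho_n=(\bar J_n-J_n)/\bar J_{n-1}$. Thus
$$\rho_n-\rho_{n-1}=\frac{\bar J_n-\bar J_{n-1}}{\bar J_{n-1}}
-\frac{J_n-J_{n-1}}{\bar J_{n-1}}.$$
We have $\rho_0=0$, and $\rho_\sigma=0$ on $\{\sigma<\infty\}$. Since $\bar Z$ is
nondecreasing, a summation by parts gives
$$\sum_{n\leq\sigma}\bar Z_{n-1}(\rho_n-\rho_{n-1})\leq
\bar Z_{\sigma\wedge N}\,\rho_{\sigma\wedge N}\leq\bar Z_N\1_{\sigma=\infty}.$$
The factor $\1_{n\leq\sigma}\bar Z_{n-1}/\bar J_{n-1}$ is nonnegative and
$\F_{n-1}$-measurable, and its product with $J_{n-1}$ is integrable. By the
supermartingale property of $J$,
$$\E\left[\bar Z_N\1_{\sigma=\infty}\right]\geq
\E\sum_{n\leq\sigma}\bar Z_{n-1}\frac{\bar J_n-\bar J_{n-1}}{\bar J_{n-1}}.$$
For $n\leq\sigma$ we have $\bar J_{n-1}=U_{n-1}$ and $\bar J_n=U_n+(J_n-e)^+$.
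So the last inequality reads
\begin{equation}\label{low2}
\E\left[\bar Z_N\1_{\sigma=\infty}\right]\geq
\E\sum_n\bar Z_{n-1}(e^{\ell_n}-1)+
\E\left[\frac{\bar Z_{\sigma-1}}{U_{\sigma-1}}(J_\sigma-e)
\1_{\sigma<\infty}\right].
\end{equation}

We now use the definition of the weights. Since $Z_0\geq1$, we have
$\bar Z_n\geq\exp(\theta_1+\dots+\theta_n)$. On $\{\sigma<\infty\}$ we also have
$U_{\sigma-1}=e^{1-\ell_\sigma}\leq e^{1-\theta_\sigma}$. Hence, on this event,
$$\frac{\bar Z_{\sigma-1}}{U_{\sigma-1}}\geq e^{\Theta-1}\geq\Theta
\qquad\hbox{and}\qquad\bar Z_\sigma\geq e^\Theta\geq e\,\Theta.$$
The last terms of (\ref{low1}) and (\ref{low2}) therefore add up to at least
$$\E\left[\Theta\left((J_\sigma-e)\1_{\sigma<\infty}
+e\1_{\sigma<\infty,\ \tau=\infty}\right)\right]
=\E\left[\Theta\left(J_\sigma\1_{\sigma<\infty}-e\1_{\tau<\infty}\right)\right].$$
This is at least $R$, by optional sampling between $\sigma$ and $\tau$.
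\end{proof}

We can now remove the horizon and the normalization.

\begin{theorem}\label{thiid}
Under Assumption \ref{hdel},
$$\E\sup_{k\geq0}Y_k\leq3\sup_\kappa\E\left[Y_\kappa\1_{\kappa<\infty}\right],$$
where $\kappa$ runs over the stopping times of $(\F_k)$.
\end{theorem}

\begin{proof}
Setting $\varphi_k=0$ and $\delta_{n,k}=0$ for $k>N$ preserves Assumption
\ref{hdel} and does not increase the right-hand side. By monotone convergence,
it is enough to treat this truncated problem. If its optimal stopping value is
$0$ or $\infty$ there is nothing to prove. Otherwise we scale the gains so that
this value is $1$.

If $Z_0<1$, Lemma \ref{split} gives $\E Y^*\leq3$. Suppose that $Z_0\geq1$. When
we subtract Lemma \ref{lower} from Lemma \ref{upper}, the term $R$ cancels. We
obtain
$$\E\sum_nC_n\leq1,\qquad\hbox{where }
C_n=\bar Z_{n-1}(e^{\ell_n}-1)+\theta_n(\bar Z_n-\bar Z_{n-1})
-\frac12J_n\theta_n^2.$$
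We claim that, for every $n$,
$$U_n(1-e^{-\ell_n})+\bar Z_n\ell_n\leq J_n\ell_n+C_n.$$
If $\ell_n=0$, both sides vanish. If $\ell_n>0$, then $J_n\geq U_n$, and the
claim is Lemma \ref{elem2} with $A=\bar Z_{n-1}\geq1$ and
$t=\ln(\bar Z_n/\bar Z_{n-1})$. By Lemma \ref{split},
$$\E Y^*\leq1+\E\sum_nJ_n\ell_n+\E\sum_nC_n\leq3.$$
\end{proof}

We return to the setting of Section \ref{sec2}.

\begin{theorem}\label{thlevy}
Let $X$ be a real L\'evy process or random walk. Under Assumption \ref{hG},
$$s(x)\leq p(x)\leq3s(x)\qquad\hbox{for every }x\in\R.$$
\end{theorem}

\begin{proof}
The first inequality is obvious. We prove the second one in three steps.

$\bullet$ \emph{Random walk, $x\geq0$.} Let $T_0=0,T_1,T_2,\dots$ be the strict
ascending ladder times of $X$. If $T_k<\infty$, let
$$\omega_k=(t_k,h_k)=(T_k-T_{k-1},\ X_{T_k}-X_{T_{k-1}}).$$
For the first $k$ with $T_k=\infty$, if there is one, let $\omega_k=(\infty,0)$,
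and continue the sequence with independent copies of $\omega_1$ on an extension
of the probability space. By the strong Markov property, the $\omega_k$ are
i.i.d. We have $T_k=t_1+\dots+t_k$, and we set $H_k=x+h_1+\dots+h_k$.

With the convention $G(\infty,\cdot)=0$, define $\tilde Y_k=G(T_k,H_k)$. If
$T_k\leq j<T_{k+1}$, then $x+X_j\leq H_k$. By (i) and (iii) it follows that
$\sup_jY_j=\sup_k\tilde Y_k$. For $1\leq n\leq k$, put
$$\delta_{n,k}=h_n\frac{G(T_k,H_k)}{H_k}\quad\hbox{if }T_k<\infty,\qquad
\delta_{n,k}=0\quad\hbox{otherwise}.$$
Condition (b) follows from (ii) and (iii), and (c) holds because $x\geq0$.
Condition (a) is trivial if $T_k=\infty$. If $T_k<\infty$, then by (iii) and
(ii),
$$G(T_k-t_n,H_k-h_n)\geq G(T_k,H_k-h_n)\geq
\frac{H_k-h_n}{H_k}\,G(T_k,H_k)=\tilde Y_k-\delta_{n,k}.$$
So Theorem \ref{thiid} applies to $\tilde Y$.

Let $\kappa$ be a stopping time for $(\omega_k)$. On $\{T_k=j\}$ the variables
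$\omega_1,\dots,\omega_k$ are functions of $X_1,\dots,X_j$. Hence $T_\kappa$
(with $T_\infty=\infty$) is a stopping time of $X$, and it yields the same gain
as $\kappa$. Therefore $p(x)\leq3s(x)$.

$\bullet$ \emph{Random walk, $x<0$.} By monotone convergence we may suppose that
$G(t,\cdot)=0$ for $t>N$. Let $s_j$ and $p_j$ be the two value functions of the
gain $G(j+\cdot,\cdot)$, which satisfies Assumption \ref{hG}. The gain is zero
before $\nu=\min\{j:x+X_j\geq0\}$. The Markov property and the first step give
$$p(x)=\E\left[p_\nu(x+X_\nu)\1_{\nu\leq N}\right]\leq
3\,\E\left[s_\nu(x+X_\nu)\1_{\nu\leq N}\right]\leq3s(x).$$
The last inequality holds because $s_j(x+X_j)$ is the Snell envelope of $Y$.

$\bullet$ \emph{L\'evy process.} Apply the previous steps to the walk
$(X_{j2^{-m}})_{j\geq0}$ and the gain $(t,z)\mapsto G(t2^{-m},z)$. This gives
$\E\sup_jY_{j2^{-m}}\leq3s(x)$. Let $m\to\infty$ and use Lemma \ref{dyadic}.
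\end{proof}

Theorem \ref{thlevy} concerns the best of all stopping times. When $x\geq0$, a
much shorter argument shows that the hitting times of constant levels by the
discounted gain satisfy a slightly weaker bound.

\begin{proposition}\label{levels}
Under Assumption \ref{hG}, suppose that $x\geq0$, that $0<p(x)<\infty$ and, in
continuous time, that $Y$ is right-continuous. Let $\tau_y=\inf\{t:Y_t>y\}$.
Then
$$p(x)\leq c_0\sup_{y>0}\E\left[Y_{\tau_y}\1_{\tau_y<\infty}\right],$$
where $c_0=3.146\dots$ is the root larger than $1$ of $c=2+\ln c$.
\end{proposition}

\begin{proof}
Write $p=p(x)$ and $Y^*=\sup_tY_t$, and let $\gamma\leq p$ be the supremum in the
statement. We have $y\,\pr(Y^*>y)\leq\gamma$ for all $y>0$. Hence $\gamma>0$ and
$$\E\min(Y^*,p)\leq\gamma+\gamma\ln(p/\gamma).$$
Assumption \ref{hG} implies $G(t+u,z+w)\leq G(t,z)+G(u,w)$ for all real $z,w$,
and $G(u,w)\leq G(u,x+w)$. By the strong Markov property, the conditional
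expectation of $Y^*$ at time $\tau_p$ is at most $Y_{\tau_p}+p$ on
$\{\tau_p<\infty\}=\{Y^*>p\}$. Thus $\E(Y^*-p)^+\leq\gamma$. Adding the two
bounds gives $p/\gamma\leq2+\ln(p/\gamma)$.
\end{proof}

\subsection*{Application to Finance}

By Remark \ref{remput}, Theorem \ref{thlevy} gives (\ref{main}). It covers the
American put in every exponential L\'evy model, for every maturity and every
deterministic nonnegative interest rate curve. In the dual method of Rogers
\cite{Rog} and Haugh and Kogan \cite{HKo}, $p$ is the upper bound given by the
zero martingale. For these puts it never exceeds three times the price.

Consider also a firm which earns $\alpha V_t-c$ per unit of time, with
$\alpha,c>0$ and $\E V_t=ve^{t\psi(1)}$. Its owners choose a liquidation time in
order to maximize $\E\int_0^\tau w(u)(\alpha V_u-c)\,du$. Compared with never
liquidating, stopping at $\tau<\infty$ brings
$$\E\left[\int_\tau^\infty w(u)(c-\alpha V_u)\,du\ \Big|\ \F_\tau\right]
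=D(\tau)(K-V_\tau)$$
in each of the following two cases.
\begin{enumerate}
\item $w(u)=e^{-ru}$ with $r>\max(0,\psi(1))$, as in \cite{Dor}. Then
$D(t)=\frac{\alpha e^{-rt}}{r-\psi(1)}$ and $K=\frac{c(r-\psi(1))}{\alpha r}$.
\item $\psi(1)=0$ and $w\geq0$ is any integrable function. Then
$D(t)=\alpha\int_t^\infty w(u)\,du$ and $K=c/\alpha$.
\end{enumerate}
Since $\tau=\infty$ is allowed, the value at time $0$ of the option to liquidate
is the quantity $s$ of (\ref{intro}), and it lies between $p/3$ and $p$. Note
that the prophet here maximizes the process $D(t)(K-V_t)^+$, not the realized
cash flows.

\section{Examples}\label{sec4}

The extremal examples are built from the function
$$g_0(z)=0\ \hbox{ if }z\leq0,\qquad g_0(z)=e^z\ \hbox{ if }0<z\leq1,\qquad
g_0(z)=ez\ \hbox{ if }z>1.$$
It is nondecreasing, $g_0(z)/z$ is nonincreasing on $]0,\infty[$, and
\begin{equation}\label{g0}
g_0(z)\leq e^z,\qquad\int_0^\infty g_0(z)e^{-z}\,dz=1+2=3.
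\end{equation}

\subsection{Brownian motion}

Let $X_t=W_t-t/2$, where $W$ is a standard Brownian motion, and let $x=0$. The
process $e^X$ is a martingale, and $\sup_tX_t$ is exponential with parameter
$1$. By (\ref{g0}), the gain $g_0$ has $s(0)\leq1$ and $p(0)=3$. With Theorem
\ref{thlevy}, this proves that the constant is attained.

\begin{proposition}
For $X_t=W_t-t/2$ and $G(t,z)=g_0(z)$, we have $s(0)=1$ and $p(0)=3$.
\end{proposition}

\begin{remark}\label{remii}
Condition (ii) cannot be dropped: for the same process, the call $(e^z-1)^+$ has
$s(0)\leq1$ and $p(0)=\infty$.

Nor can (ii) be replaced by subadditivity without increasing the constant. Let
$g_1(z)=\min_{k=1,2,\dots}ke^{z/k}$ for $z>0$, and $g_1(z)=0$ otherwise. This
function is nondecreasing, and it is subadditive because
$(j+k)e^{(z+w)/(j+k)}\leq je^{z/j}+ke^{w/k}$. Moreover $g_0(z)\leq g_1(z)\leq
e^z$, and $g_0<g_1$ on $]1,2[$. So $g_1$ has $s(0)\leq1$ and $p(0)>3$. In
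particular, an argument which uses only subadditivity, like that of Proposition
\ref{levels}, cannot give the constant $3$.
\end{remark}

\subsection{Poisson process}\label{poisson}

We now show that the constant remains $3$ when the gain is the discounted
positive part of an affine function. Let $\mathcal N$ be a Poisson process with
intensity $1$ and first jump time $\zeta$. For $L\geq1$, set $x=0$ and
$$X_t=t-L\mathcal N_t,\qquad D_L(0)=L,\qquad
D_L(t)=\min\left(L,\frac{g_0(t)}t\right)\1_{t\leq L}\quad(t>0).$$
The function $D_L$ is nonincreasing. Since $X_t\leq0$ for $\zeta\leq t\leq L$,
$$D_L(t)X_t^+=\min(Lt,g_0(t))\,\1_{t<\zeta,\ t\leq L}\leq e^t\1_{t<\zeta}.$$
The right-hand side is a martingale, so $s(0)\leq1$. By monotone convergence and
(\ref{g0}),
$$p(0)=\E\min\left(L(\zeta\wedge L),\ g_0(\zeta\wedge L)\right)
\longrightarrow\E g_0(\zeta)=3\qquad(L\to\infty).$$

For the put, take $V=Ke^{-\varepsilon X}$. As $\varepsilon\downarrow0$, the
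process $(K-V_t)^+/(K\varepsilon)$ increases to $X_t^+$. After this
normalization, the optimal stopping value stays at most $1$ and the prophet value
converges to the number $p(0)$ above. Finally, by Lemma \ref{dyadic}, sampling
these examples on finer and finer dyadic grids gives random walk examples with
the same limits.

\begin{proposition}\label{sharp}
For each of the gains $D(t)X_t^+$ and $D(t)(K-Ke^{X_t})^+$, the smallest constant
$C$ such that $p\leq Cs$ for all L\'evy processes $X$ and all nonincreasing
$D\geq0$ is $C=3$. The same is true for random walks.
\end{proposition}

\begin{remark}\label{remiii}
No finite constant exists if the discount may increase. Indeed, with the same
$X$ and $D(t)=\frac{e^t}{1+t}\1_{t\leq L}$, we have $s(0)\leq1$ and
$p(0)\geq\int_0^L\frac t{1+t}\,dt$.

No finite constant exists either if the increments are independent but not
stationary. Take $X_t=t-L\mathcal N_{\ln(1+t)}$ and the gain $X_t^+\1_{t\leq L}$.
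The first jump time $\zeta'$ satisfies $\pr(\zeta'>t)=1/(1+t)$. The gain is
dominated by the martingale $(1+t)\1_{t<\zeta'}$, while its expected supremum is
$\E(\zeta'\wedge L)=\ln(1+L)$.
\end{remark}

\subsection{Normalized sums}

For a random walk, take $x=0$ and $G(t,z)=z^+/a_{\max(1,\lceil t\rceil)}$ in
Theorem \ref{thlevy}. Together with Proposition \ref{sharp}, this gives the
following result.

\begin{corollary}\label{sums}
Let $S_n$ be the partial sums of i.i.d.\ real variables, and let $(a_n)_{n\geq1}$
be a nondecreasing sequence in $]0,\infty]$. Then
$$\E\left[\sup_{n\geq1}\frac{S_n^+}{a_n}\right]\leq
3\sup_{\tau\geq1}\E\left[\frac{S_\tau^+}{a_\tau}\1_{\tau<\infty}\right].$$
No smaller constant is valid for all such $S$ and $(a_n)$.
\end{corollary}

\section{Submodular functions of an i.i.d.\ sample}\label{sec5}

Theorem \ref{thiid} does not require the observations to be real numbers. Let
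$A_k$ be the multiset $\{\omega_1,\dots,\omega_k\}$. A function $f$ of finite
multisets is \emph{submodular} if
$$f(B+\omega)-f(B)\leq f(A+\omega)-f(A)\qquad\hbox{whenever }A\subset B.$$
A function $D$ is \emph{nonincreasing} if $D(B)\leq D(A)$ whenever $A\subset B$.
Both are supposed to be measurable and finite. We do not suppose that $f$ is
monotone.

\begin{proposition}
Let $f\geq0$ be submodular and let $D\geq0$ be nonincreasing. For every i.i.d.\
sequence $(\omega_k)$,
$$\E\sup_{k\geq0}D(A_k)f(A_k)\leq
3\sup_\kappa\E\left[D(A_\kappa)f(A_\kappa)\1_{\kappa<\infty}\right].$$
No smaller constant is valid for this class.
\end{proposition}

\begin{proof}
Let $m_{n,k}=f(A_k)-f(A_k-\omega_n)$ and $\delta_{n,k}=D(A_k)\,m_{n,k}^+$.
Condition (a) holds because
$$D(A_k-\omega_n)f(A_k-\omega_n)\geq D(A_k)\left(f(A_k)-m_{n,k}\right).$$
Both factors of $\delta_{n,k}$ are nonnegative and nonincreasing in $k$, which
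gives (b). Now remove from $A_k$, one after the other, the $\omega_n$ with
$m_{n,k}>0$. By submodularity, the removal of $\omega_n$ lowers $f$ by at least
$m_{n,k}$. Since $f\geq0$, we get $\sum_{n=1}^km_{n,k}^+\leq f(A_k)$, which gives
(c). So Theorem \ref{thiid} applies.

For sharpness, let $\omega_k$ be the number of jumps of $\mathcal N$ in
$](k-1)2^{-m},k2^{-m}]$. Let $f(A)=2^{-m}|A|$. Let $D(A)=D_L(2^{-m}|A|)$ if all
the elements of $A$ are zero, and $D(A)=0$ otherwise. Then $D(A_k)f(A_k)$ is the
gain $D_L(t)X_t^+$ of Section \ref{poisson} at time $t=k2^{-m}$. Let $m\to\infty$
and then $L\to\infty$.
\end{proof}

For instance, each $\omega_k$ may consist of a nonnegative reward and a vector of
nonnegative sizes, with any dependence between them. One can take for $f$ the
total reward, and for $D$ any nonnegative nonincreasing function of the total
sizes, such as the indicator that no capacity is exceeded. The discount is then
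random and correlated with the rewards, and the prophet foresees it as well.

\bigskip
\noindent\textbf{Conclusion}

\medskip
For gains which satisfy Assumption \ref{hG}, and in particular for discounted
puts, knowing the whole future of a real L\'evy process or random walk multiplies
the value by at most $3$. This is the exact worst case over processes and
nonincreasing discount functions. For a given process or a given discount
function, the best constant may be smaller.

\section{Appendix}\label{sec6}

\subsection{Optimal stopping tools}\label{tools}

Only the finite horizon theory in discrete time is needed for Theorems
\ref{thiid} and \ref{thlevy}; see \cite{CRS}.

\begin{theorem}
Let $(Y_n)_{0\leq n\leq N}$ be nonnegative and adapted, with $\F_0$ trivial.
Define its Snell envelope by $J_N=Y_N$ and $J_n=\max(Y_n,\E(J_{n+1}\mid\F_n))$.
\begin{enumerate}
\item $J\geq Y$, and $J_0$ is the optimal stopping value.
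\item (Optional sampling.) If $\sigma\leq\tau$ are stopping times with values in
$\{0,\dots,N,\infty\}$, then
$\E(J_\tau\1_{\tau<\infty}\mid\F_\sigma)\leq J_\sigma\1_{\sigma<\infty}$.
\item If $Y_n=G(n,x+X_n)$ for a random walk $X$ with its natural filtration, then
$J_n=s_n(x+X_n)$, where $s_n$ is the value function of the problem started at
time $n$.
\end{enumerate}
\end{theorem}

Applying 2.\ between a stopping time $\tau$ and the first $k\geq\tau$ with
$Y_k>y$, we obtain the maximal inequality
\begin{equation}\label{maximal}
y\,\pr\left(\max_{\tau\leq k\leq N}Y_k>y\ \Big|\ \F_\tau\right)\leq J_\tau
\qquad\hbox{on }\{\tau<\infty\}.
\end{equation}

\subsection{Two elementary inequalities}

\begin{lemma}\label{elem1}
For $J\geq e$, $\theta\geq0$ and $\delta\geq0$,
$$(1+\theta)\int_0^\delta\min\left(1,\frac J{e+w}\right)dw\leq
\delta+\theta(J-e)+\frac12J\theta^2.$$
\end{lemma}

\begin{proof}
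Put $u=e+w$. The left-hand side minus $\delta$ is at most
$$\int_e^\infty\left((1+\theta)\min(1,J/u)-1\right)^+du
=\theta(J-e)+\int_J^{(1+\theta)J}\frac{(1+\theta)J-u}{u}\,du.$$
In the last integral, replacing the denominator by $J$ gives the upper bound
$J\theta^2/2$.
\end{proof}

\begin{lemma}\label{elem2}
Let $0\leq\ell\leq1$, $t\geq0$, $\theta=\min(\ell,t)$, $A\geq1$ and
$0\leq U\leq\min(J,e)$. Then
$$U(1-e^{-\ell})+Ae^t\ell\leq
J\ell+A(e^\ell-1)+\theta A(e^t-1)-\frac12J\theta^2.$$
\end{lemma}

\begin{proof}
Let $k(u)=e^u-1-u$. The right-hand side minus the left-hand side is $I_1+AI_2$,
where
$$I_1=J\left(\ell-\frac{\theta^2}2\right)-U(1-e^{-\ell}),\qquad
I_2=k(\ell)-(\ell-\theta)(e^t-1).$$
Since $\theta=\ell$ or $\theta=t$, we have
$(\ell-\theta)(e^t-1)=(\ell-\theta)k'(\theta)$. The convexity of $k$ gives
$I_2\geq k(\theta)\geq\theta^2/2$.

Next, $\ell\geq\theta^2/2$ and $J\geq U$. The function $u\mapsto k(-u)$ is
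nondecreasing on $[0,\infty[$, and $k(-\theta)\geq\theta^2/2-\theta^3/6$. Hence
$$I_1\geq U\left(k(-\ell)-\frac{\theta^2}2\right)\geq-\frac{U\theta^3}6
\geq-\frac{\theta^2}2,$$
because $U\theta\leq e<3$. As $A\geq1$, we conclude that $I_1+AI_2\geq0$.
\end{proof}

\end{document}
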